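# Ordering quadratic Lyapunov functions on unambiguous path-complete graphs through sum and composition lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete graphs encode systems of Lyapunov inequalities, and lifts are meant to reduce their comparison to combinatorics. For quadratic Lyapunov functions the sum lift is known to be insufficient. We ask whether sums and compositions together are sufficient, and we show that they are when the lifted graph is *unambiguous*, that is, when its paths are determined by their endpoints and labels. For such a graph $\mathcal G$ and any strongly connected graph $\mathcal H$, quadratic feasibility of $\mathcal G$ implies that of $\mathcal H$, for invertible linear systems of all dimensions, if and only if an explicit lift of $\mathcal G$ simulates $\mathcal H$. This can be decided in polynomial time. Among strongly connected unambiguous graphs, we then determine exactly which ones the composition lift strictly refines, and which ones are eventually dominated by the composition lifts of a common Lyapunov function.

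## I. Introduction

Consider the switched system
$$x(t+1)=f_{\sigma_t}(x(t)),\qquad \sigma_t\in\Sigma,$$
on $\mathbb R^n$, where $\Sigma$ is a finite alphabet with $m\ge2$ letters and $f_i(0)=0$. Many stability tests for this system are described by a finite labeled digraph $\mathcal G=(S,E)$, $E\subseteq S\times S\times\Sigma$ [2]. Each node $s$ carries a continuous, positive definite, radially unbounded function $V_s$, and each edge $(s,s',i)$ imposes
$$V_s(x)\ge V_{s'}(f_i(x))\qquad\forall x\in\mathbb R^n. \tag{1}$$
These inequalities certify stability when $\mathcal G$ is *path-complete*, meaning that every finite word labels a path. The one-node graph $\mathcal G_0$ with $m$ loops encodes a common Lyapunov function.

**Definition I.1 (Preorders).** Let $\mathcal V$ be a template of functions and $\mathcal F$ a family of maps. We write $\mathcal G\le_{\mathcal V,\mathcal F}\mathcal H$ if, for every system with maps in $\mathcal F$, in every dimension, solvability of (1) in $\mathcal V$ for $\mathcal G$ implies solvability for $\mathcal H$. For quadratic forms and invertible linear maps we write $\mathcal G\le_{\rm q}\mathcal H$.

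For a tuple of matrices $\mathcal A=(A_i)_{i\in\Sigma}$, put
$$\rho_{\mathcal G}(\mathcal A):=\inf\{r>0\mid \exists P_s\succ0:\ r^2P_s\succeq A_i^\top P_{s'}A_i\ \ \forall (s,s',i)\in E\}.$$
If $\mathcal G$ is path-complete, this is an upper bound on the joint spectral radius $\rho(\mathcal A)$ [2].

A graph $\mathcal G$ *simulates* $\mathcal H$ if some map from the nodes of $\mathcal H$ to those of $\mathcal G$ sends edges to edges with the same label. Simulation characterizes the ordering over all templates [3], and simulation by the sum lift characterizes the ordering over all templates closed under addition [6]. For the quadratic template itself, two-node graphs are compared in [2, Sec. 4], and a sufficient linear programming test is given in [4].

Jongeneel and Jungers [1] showed that the sum lift does not capture $\le_{\rm q}$, because it misses compositions with the dynamics. They also showed that the composition lift of [5] misses relations that its transitive closure detects, and they proposed iterating the composition lift to refine a graph. This suggests a question: *once sums, compositions and transitivity are all accounted for, do quadratic forms admit any further relations?* We show that they do not, for the following class of graphs.

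**Definition I.2 (Unambiguous graphs).** A graph is *unambiguous* if no two distinct paths have the same initial node, final node and label.

In other words, no inequality is obtained twice by chaining (1). The class contains all deterministic and co-deterministic graphs, in particular the De Bruijn graphs. It also contains the expanded graph of one function that decreases along a uniquely decodable set of words, such as all words of a fixed length.

Our main result, Theorem IV.1, characterizes $\mathcal G\le_{\rm q}\mathcal H$ for path-complete unambiguous $\mathcal G$. The graph $\mathcal H$ may be ambiguous. The difficulty is necessity: when no simulation exists, we cannot design a template to separate the graphs, and must construct matrices instead. Theorems IV.6 and IV.7 apply the result to the refinement procedure of [1].

Symbolic dynamics was connected to multiple Lyapunov functions in [7]. We borrow from it the classical magic word argument [9, Sec. 9.1]. Refinement adapted to one given system, which is a different problem from ours, is studied in [8].

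## II. The sum-composition lift

Words are read in the order of time, so $f_{uu'}=f_{u'}\circ f_u$. For invertible maps this defines $f_g$ for every $g$ in the free group $\mathrm{Fr}(\Sigma)$. A path $y$ is at node $y_t$ at time $t$, and reads the letter $\sigma_t$ between times $t$ and $t+1$.

We recall two lifts [1], [5].

- The nodes of the *$T$-sum lift* $\mathcal G^{\oplus T}$ are the multisets of $T$ nodes of $\mathcal G$. There is an edge labeled $i$ from one multiset to another if their elements can be matched by edges labeled $i$. We put $\mathcal G^\oplus=\bigcup_{T\ge1}\mathcal G^{\oplus T}$.
- The nodes of the *$T$-forward composition lift* $\mathcal G^{\circ T}$ are the pairs $(s,u)\in S\times\Sigma^T$. There is an edge labeled $j$ from $(s,u)$ to $(s',u')$ if $ui=ju'$ for some $(s,s',i)\in E$.

We have $\mathcal G^{\circ(T+1)}\cong(\mathcal G^{\circ T})^{\circ1}$ and $\mathcal G\le_{\rm q}\mathcal G^{\circ T}$. The composition lift preserves path-completeness. It also preserves unambiguity, because the label and endpoints of a lifted path determine those of the underlying path.

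**Definition II.1 (The sum-composition lift).** Let $\mathcal G^\bullet$ have node set $S\times\mathrm{Fr}(\Sigma)$, with an edge labeled $i$ from $(s,g)$ to $(s',g')$ whenever $g^{-1}ig'$ equals the label of a possibly empty path from $s$ to $s'$ in $\mathcal G$. The *sum-composition lift* of $\mathcal G$ is $(\mathcal G^\bullet)^\oplus$.

The graph $\mathcal G^\bullet$ is a two-sided version of the transitive composition lift of [1].

**Lemma II.2 (Validity).** *Let $\mathcal F$ consist of homeomorphisms fixing $0$. Let $\mathcal V$ be closed under addition, and under composition with the maps of $\mathcal F$ and their inverses. If $(\mathcal G^\bullet)^\oplus$ simulates $\mathcal H$, then $\mathcal G\le_{\mathcal V,\mathcal F}\mathcal H$.*

*Proof.* Assign $V_s\circ f_g$ to $(s,g)$. If $gu=ig'$ and $u$ labels a path from $s$ to $s'$, then
$$V_s\circ f_g\ge V_{s'}\circ f_{gu}=(V_{s'}\circ f_{g'})\circ f_i .$$
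Assign to a multiset the sum of its functions, and add the matched inequalities. ∎

By a *component* we mean a strongly connected component with at least one edge. A graph is quadratically feasible if and only if its components are. Indeed, the remaining inequalities can be met by multiplying forms by large constants, in reverse topological order. Thus, for $\le_{\rm q}$, it suffices to treat strongly connected $\mathcal H$.

## III. Unambiguous graphs

Until Section IV-B, $\mathcal G=(S,E)$ is path-complete and unambiguous. The graph $\mathcal H$ is strongly connected, has at least one edge, and has node set $N$.

Call $\mathcal H$ *cyclic* if, at some node, any two closed walks of equal length have equal labels. This degenerate case is easily settled.

**Lemma III.1 (Cyclic graphs).** *If $\mathcal H$ is cyclic, then it is not path-complete, and $\mathcal G^{\oplus T}$ simulates $\mathcal H$ for some $T\le|S|$.*

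*Proof.* The labels of the closed walks at the given node $o$ commute, so they are powers of one word $u$. All paths from $o$ to a node $a$ have the same length $\varphi(a)$ modulo $|u|$, and every edge leaving $a$ carries the letter of $u$ in position $\varphi(a)$. Hence $\mathcal H$ reads at most $|u|$ words of each length.

Since $\mathcal G$ reads $u^{|S|}$, it has a closed walk $y$ labeled $u^T$ with $1\le T\le|S|$. Map $a$ to the multiset of all $y_t$ with $0\le t<T|u|$ and $t\equiv\varphi(a)\pmod{|u|}$. ∎

In the rest of this section $\mathcal H$ is not cyclic.

### A. Strands

For consecutive nonempty paths $\zeta^-,\zeta^+$ of $\mathcal H$, consider the nodes of $\mathcal G$ that end a path labeled like $\zeta^-$ and start a path labeled like $\zeta^+$. This set is nonempty by path-completeness. Fix a pair for which it has minimal size, call the set $D$, and put $d=|D|$.

Let $o$ be the node between $\zeta^-$ and $\zeta^+$. Prolonging $\zeta^-$ into the past or $\zeta^+$ into the future can only shrink $D$, and therefore leaves it unchanged. So we may assume that both are closed walks at $o$.

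A *bridge* is a path $\zeta^+c\,\zeta^-$, where $c$ is a possibly empty closed walk at $o$. A *strand* of a bridge is an equally labeled path of $\mathcal G$ from $D$ to $D$. The next lemma is a form of the magic word argument.

**Lemma III.2 (Strands never meet).** *Every bridge has exactly $d$ strands, and they occupy $d$ distinct nodes at each time.*

*Proof.* The strands of a bridge $\omega$ are exactly the middle parts of the paths labeled like $\zeta^-\omega\zeta^+$. By minimality of $d$, they occupy at least $d$ nodes at each time.

Let the $D\times D$ matrix $M_\omega$ count strands by their endpoints. It has no zero row or column, and its entries are at most $1$ by unambiguity. Concatenations of bridges are bridges, and $M_{\omega'\omega}=M_{\omega'}M_\omega$. Choose $\omega'$ with the largest number of strands. Then
$$\mathbf 1^\top M_{\omega'}M_\omega\mathbf 1\le\mathbf 1^\top M_{\omega'}\mathbf 1 .$$
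Since $\mathbf 1^\top M_{\omega'}>0$ and $M_\omega\mathbf 1\ge\mathbf 1$ entrywise, we get $M_\omega\mathbf 1=\mathbf 1$. ∎

Thus each bridge permutes $D$. These permutations form a group, whose orbits we simply call *orbits*.

A bi-infinite path of $\mathcal H$ is *regular* if $\zeta^-\zeta^+$ occurs arbitrarily far in its past and in its future. The time between $\zeta^-$ and $\zeta^+$ in an occurrence is a *mark*. Every finite path extends to a regular one.

Sufficiently distant marks enclose a bridge. Hence exactly $d$ bi-infinite paths of $\mathcal G$ carry the label of a regular path, and no two of them are at the same node at the same time. We call them *strands* as well. The nodes that a strand visits at marks lie in one orbit $\mathcal O$, and we then speak of an *$\mathcal O$-strand*.

### B. Gates

For $a\in N$, let $\ell^+(a)$ be the largest $\ell$ such that all paths of length $\ell$ leaving $a$ have the same label. Define $\ell^-(a)$ likewise for paths entering $a$. Both are finite, as $\mathcal H$ is not cyclic. In fact $\ell^\pm(a)<|N|^2$: two paths whose labels differ as early as possible cannot repeat a pair of nodes beforehand.

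The *window* of $a$ is $\Omega_a=\{-\ell^-(a),\dots,\ell^+(a)\}$. All bi-infinite paths that are at $a$ at time $0$ read the same letters within this window. For $t\in\Omega_a$, put
$$g(a,t)=\sigma_0\cdots\sigma_{t-1}\quad(t\ge0),\qquad g(a,t)=(\sigma_t\cdots\sigma_{-1})^{-1}\quad(t<0).$$

**Definition III.3 (Gates).** A pair $(s,t)\in S\times\Omega_a$ is a *gate* of $a$ if, for every bi-infinite path of $\mathcal H$ that is at $a$ at time $0$, some equally labeled path of $\mathcal G$ is at $s$ at time $t$.

An orbit $\mathcal O$ is *gated* if, for every $a$ and every regular path at $a$ at time $0$, each of its $\mathcal O$-strands $y$ meets a gate of $a$. That is, $(y_t,t)$ is a gate for some $t$.

**Example III.4 (Gates and compositions).** Let the nodes of $\mathcal G$ record the last letter read, and let those of $\mathcal H=\mathcal G_0^{\circ1}$ announce the next letter. Node $i$ of $\mathcal H$ has window $\{0,1\}$ and gate $(i,1)$. This gives the substitution $V_i\circ f_i$ discussed in [1, Sec. II]. For $\mathcal H=\mathcal G_0$, the window is $\{0\}$ and there is no gate. ∘

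**Lemma III.5 (From gates to a simulation).** *If $\mathcal O$ is gated, then $(\mathcal G^\bullet)^{\oplus|\mathcal O|}$ simulates $\mathcal H$, with each $a$ mapped to a multiset of nodes $(s,g(a,t))$, $t\in\Omega_a$.*

*Proof.* For a regular path $\xi$ at $a$ at time $0$, take the last gate of $a$ on each $\mathcal O$-strand. This gives a set $R_\xi(a)$ of $|\mathcal O|$ gates.

*Step 1: $R_\xi(a)$ does not depend on $\xi$.* Let $(s,t)$ be the last gate on an $\mathcal O$-strand $y$ of $\xi$, and let $\xi'$ be another regular path at $a$ at time $0$. Some strand $y'$ of $\xi'$ passes through $(s,t)$.

Follow $y$ until time $t$ and $y'$ afterwards. Since $t\in\Omega_a$, this is a strand of the regular path that follows $\xi$ until time $0$ and $\xi'$ afterwards. Hence $y'$ is an $\mathcal O$-strand.

Suppose that $y'$ meets a gate $(s',t')$ with $t'>t$. Follow $y$ until $t$, then $y'$ until $t'$, and then a strand of $\xi$ through $(s',t')$. The result is a strand of $\xi$ that meets $y$, so it equals $y$. This contradicts the choice of $t$. Thus $R_\xi(a)\subseteq R_{\xi'}(a)$, and equality follows by symmetry. Call this set $R(a)$.

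*Step 2: last gates occur in the right order.* Let $(a,b,i)$ be an edge of $\mathcal H$, traversed by a regular path $\xi$ between times $0$ and $1$. Let an $\mathcal O$-strand $y$ meet its last gates of $a$ and $b$ at times $t_a$ and $t_b$, so that $(y_{t_a},t_a)\in R(a)$ and $(y_{t_b},t_b-1)\in R(b)$.

Suppose that $t_b<t_a$. Since $\ell^+(a)\le1+\ell^+(b)$, we have $t_a-1\in\Omega_b$. Let $\eta$ be any bi-infinite path at $b$ at time $1$, and let $\eta'$ follow $\xi$ until time $1$ and $\eta$ afterwards. In $\mathcal G$ there is a path labeled like $\eta$ through $(y_{t_b},t_b)$, and a path labeled like $\eta'$ through $(y_{t_a},t_a)$.

Follow the first until $t_b$, then $y$ until $t_a$, and then the second. As $t_b,t_a\in1+\Omega_b$, the result is labeled like $\eta$. So $(y_{t_a},t_a-1)$ is a gate of $b$, contradicting the choice of $t_b$.

Hence $t_a\le t_b$, and $g(a,t_a)^{-1}\,i\,g(b,t_b-1)$ is the label of $y$ between these times. After replacing each gate $(s,t)$ of a node $a$ by $(s,g(a,t))$, the $\mathcal O$-strands therefore match $R(a)$ with $R(b)$ by edges of $\mathcal G^\bullet$ labeled $i$. ∎

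## IV. Main results

**Theorem IV.1 (The quadratic preorder).** *Let $\mathcal G=(S,E)$ be path-complete and unambiguous. Let $\mathcal H$ be strongly connected, with node set $N$ and at least one edge. The following are equivalent:*

1. *$(\mathcal G^\bullet)^\oplus$ simulates $\mathcal H$;*
2. *$\mathcal G\le_{\mathcal V,\mathcal F}\mathcal H$ for all $\mathcal V,\mathcal F$ as in Lemma II.2;*
3. *$\mathcal G\le_{\rm q}\mathcal H$;*
4. *$\rho_{\mathcal H}(\mathcal A)\le\rho_{\mathcal G}(\mathcal A)$ for all tuples of invertible matrices, of any dimension.*

*In statement 1, sums of at most $|S|$ terms and words of length less than $|N|^2$ suffice. If $\mathcal H$ is not cyclic, the statements hold if and only if some orbit is gated.*

In particular, a relation between such graphs that holds for quadratic forms also holds, under invertible linear dynamics, for norms and for sum-of-squares forms of any fixed degree.

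### A. Necessity of the sum-composition lift

In the next three lemmas $\mathcal H$ is not cyclic. We will build a linear system whose state travels along $k$ parallel closed walks of $\mathcal H$, and is mixed by an orthogonal matrix at selected times where the walks share a node. The graph $\mathcal H$ cannot certify any decay for this system. A dual obstruction to decay for $\mathcal G$ must travel along strands, and it can pass a mixing point only through a gate.

A *filter of width $k\ge2$* at $a\in N$ consists of paths $p_1,\dots,p_k$ of a common length $L^-$ ending at $a$, and paths $q_1,\dots,q_k$ of a common length $L^+$ starting at $a$. With time $0$ placed at $a$, we require the following.

- **(F1)** Each $p_j$ has $\zeta^+$ as a proper prefix, and each $q_l$ has $\zeta^-$ as a proper suffix. The labels of the $p_j$ are pairwise distinct, and so are those of the $q_l$.
- **(F2)** The longest common suffix of the labels of the $p_j$ has length $\ell^-(a)$. The longest common prefix of the labels of the $q_l$ has length $\ell^+(a)$.
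- **(F3)** If $t\in\Omega_a$ and every bridge $p_jq_l$ has a strand through $(s,t)$, then $(s,t)$ is a gate of $a$.

The filter *blocks* $\alpha\in D$ if the strand of $p_1q_1$ starting at $\alpha$ meets no gate of $a$.

**Lemma IV.2 (Existence of filters).** *If no orbit is gated, then for all large $k$ every $\alpha\in D$ is blocked by a filter of width $k$.*

*Proof.* Let $\mathcal O$ be the orbit of $\alpha$. Take a regular path $\xi$, at $a$ at time $0$, with an $\mathcal O$-strand $y$ that meets no gate of $a$. Fix marks $\tau^-<-\ell^-(a)$ and $\tau^+>\ell^+(a)$ that enclose a bridge. Choose $M$ such that the occurrences of $\zeta^-\zeta^+$ at these marks lie in $[-M,M]$.

By König's lemma, we can enlarge $M$ so that every non-gate $(s,t)\in S\times\Omega_a$ is refuted on $[-M,M]$. That is, some path of $\mathcal H$ on this interval, at $a$ at time $0$, has no equally labeled path of $\mathcal G$ through $(s,t)$.

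List all paths of length $M$ leaving $a$, starting with that of $\xi$, and repeat entries until there are $k$. Prolong them to paths of one common length ending at $o$. This is possible because all paths from $a$ to $o$ have the same length modulo the period of $\mathcal H$.

Since $\mathcal H$ is not cyclic, there are $k$ closed walks at $o$ of equal length and with distinct labels. Append the $l$-th of these to the $l$-th path, and then append $\zeta^-$. This defines $q_l$. Construct the $p_j$ symmetrically. Then (F1)–(F3) hold.

The path $p_1q_1$ agrees with $\xi$ on $[-M,M]$, and the times $\tau^\pm$ cut it into three bridges. So it has a strand that agrees with $y$ on $[\tau^-,\tau^+]$ and starts at some $\alpha'\in\mathcal O$. Finally, prepend to all $p_j$ one bridge that takes $\alpha$ to $\alpha'$. ∎

Fix an orthogonal $k\times k$ matrix $U$ with no vanishing minor. It exists because each minor is analytic on the connected manifold $\mathrm{SO}(k)$ and is nonzero at some signed permutation matrix there.

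Let $v_1,\dots,v_k$ be the standard basis, and put $w_j=Uv_j$. For $I,J\subseteq[k]$, let $w_I$ and $v_J$ denote the spans of the corresponding vectors. Every submatrix of $U$ has full rank, so
$$\dim(w_I\cap v_J)=\max\{0,|I|+|J|-k\}\le\frac{|I||J|}{k}. \tag{2}$$
For nonempty $I$ and $J$, the last inequality is an equality only if $I=[k]$ or $J=[k]$.

A *flow* through a filter is a family of subspaces of $\mathbb R^k$: a space $X_s^t$ for each $s\in S$ and $-L^-\le t\le L^+$, and a space $X_e^t$ for each $e\in E$ and $-L^-\le t<L^+$. They must satisfy the following conditions.

- **(a)** $X_s^t=\sum_{e\text{ leaving }s}X_e^t$ for $t<L^+$, and $X_s^t=\sum_{e\text{ entering }s}X_e^{t-1}$ for $t>-L^-$.
- **(b)** Let $e$ have label $i$. For $t\ge0$, $X_e^t$ lies in the span of those $v_l$ for which $q_l$ reads $i$ between $t$ and $t+1$. For $t<0$, the same holds with $w_j$ and $p_j$.
- **(c)** $X_s^{-L^-}=X_s^{L^+}=0$ for $s\notin D$.

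**Lemma IV.3 (Flows pass through gates).** *Given a flow, put $D_j=\{s\mid w_j\in X_s^{-L^-}\}$ and $D'_l=\{s\mid v_l\in X_s^{L^+}\}$. Then:*

1. *each $X_s^{-L^-}$ is spanned by some of the $w_j$, and each $X_s^{L^+}$ by some of the $v_l$;*
2. *the bridge $p_jq_l$ maps $D_j$ onto $D_l'$, for all $j,l$;*
3. *every strand of $p_jq_l$ starting in $D_j$ meets a gate of $a$.*

*Proof.* Write $\ell^\pm=\ell^\pm(a)$. A *cell* is a pair $x=(s,t)$ or $x=(e,t)$, and $X_x$ is its subspace. Let $\operatorname{supp}^+(x)$ be the set of $l$ with $X_x\not\perp v_l$, and $\operatorname{supp}^-(x)$ the set of $j$ with $X_x\not\perp w_j$. Both supports satisfy (a) with unions in place of sums. Hence an index can be followed forward and backward along a path of $\mathcal G$. The hypotheses are symmetric under reversing time and exchanging the two bases.

*Step 1: outgoing edges have disjoint supports.* Let $t\ge-\ell^-$ and $l\in\operatorname{supp}^+(s,t)$. Follow $l$ forward to time $L^+$ and backward to time $-\ell^-$. From the cell reached at time $-\ell^-$, follow some index $j$ of its support $\operatorname{supp}^-$ backward to time $-L^-$.

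Within the window, an edge with a nonzero subspace carries the common letter. So, by (b) and (c), we obtain a strand of $p_jq_l$ through $(s,t)$. If $l$ belonged to the supports of two edges leaving $s$ at time $t$, we would obtain two strands of $p_jq_l$ that meet, contradicting Lemma III.2.

Thus, for $t\ge-\ell^-$, the first sum in (a) is direct. Moreover, for $e$ leaving $s$,
$$X_e^t=\Pi_e^tX_s^t, \tag{3}$$
where $\Pi_e^t$ is the coordinate projection onto $\operatorname{supp}^+(e,t)$.

*Step 2: statements 1 and 2.* For a word $u$ of length $t\in[0,L^+]$, let $\Pi_u$ project onto the coordinates $l$ for which the label of $q_l$ begins with $u$. We claim that
$$\Pi_uX_s^t\ \subseteq\ X_s^t\cap\sum_{r\xrightarrow{u}s}X_r^0, \tag{4}$$
where the sum is over the nodes $r$ with a path to $s$ labeled $u$.

This is clear for $t=0$. For the induction step, let $e$ be an edge from $s$ to $s'$. By (b), $\Pi_{ui}X_e^t$ is zero unless $e$ has label $i$, in which case it equals $\Pi_uX_e^t$. By (3) and the induction hypothesis,
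$$\Pi_uX_e^t=\Pi_e^t\Pi_uX_s^t\subseteq X_e^t\subseteq X_{s'}^{t+1},\qquad 
\Pi_uX_e^t\subseteq\Pi_uX_s^t\subseteq\sum_{r\xrightarrow{u}s}X_r^0 .$$
Summing over the edges entering $s'$ proves (4).

If $u$ is the label of $q_l$, then $\Pi_u$ projects onto $v_l$, by (F1). Together with symmetry, this gives statement 1.

For this $u$ and $\beta\in D_l'$, (4) also gives $v_l\in\sum_{r\xrightarrow{u}\beta}X_r^0$. Fix $j$. Since $\langle v_l,w_j\rangle\ne0$, one of these nodes $r$ has $j\in\operatorname{supp}^-(r,0)$. Following $j$ backward leads to $D_j$, by statement 1. So the strand of $p_jq_l$ ending at $\beta$ starts in $D_j$. The converse is symmetric, which proves statement 2. In particular, all $D_j$ and $D_l'$ have the same size $\kappa$.

*Step 3: a dimension count.* By Step 1 and (a), for $-\ell^-\le t<L^+$,
$$\sum_s\dim X_s^t=\sum_e\dim X_e^t\ge\sum_s\dim X_s^{t+1}\ge\dots\ge\sum_s\dim X_s^{L^+}=\kappa k. \tag{5}$$

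Call a strand of $p_jq_l$ *active* if it starts in $D_j$. Let $x$ be a cell in the window; for an edge cell, we require both endpoints to be in the window. Consider the pairs $(j,l)$ for which $x$ lies on an active strand of $p_jq_l$. The label before $x$ depends only on $j$, and the label after $x$ only on $l$. Strands can therefore be spliced at $x$, and these pairs form a product $I(x)\times J(x)$. If there are no such pairs, we take both factors empty.

Following the supports as in Step 1, and using statement 1, we see that
$$X_x\subseteq w_{I(x)}\cap v_{J(x)}.$$
Now sum over all node cells, or over all edge cells, at one time in the window. Each of the $k^2$ bridges has $\kappa$ disjoint active strands, so $\sum_x|I(x)||J(x)|=\kappa k^2$. Comparing (2) with (5) forces
$$\dim X_x=|I(x)||J(x)|/k$$
for every $x$. Hence *every cell of an active strand in the window has $I(x)=[k]$ or $J(x)=[k]$.*

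*Step 4: locating a gate.* Let $y$ be an active strand and $x=(y_{\ell^+},\ell^+)$. Suppose that $I:=I(x)\ne[k]$. Then $J(x)=[k]$ and $X_x=w_I$, by Step 3. By (F2), the next letter of $q_l$ partitions the indices $l$ into proper subsets $J_i$ of $[k]$. By (a) and (b), $w_I=\sum_i(w_I\cap v_{J_i})$. The strict case of (2) gives
$$|I|<\sum_i|I||J_i|/k=|I|,$$
a contradiction. So $I(y_{\ell^+},\ell^+)=[k]$ and, symmetrically, $J(y_{-\ell^-},-\ell^-)=[k]$.

Let $t$ be the first time in the window with $I(y_t,t)=[k]$. We claim that $J(y_t,t)=[k]$ too. We have just shown this if $t=-\ell^-$. Otherwise, let $x$ be the edge cell of $y$ between $t-1$ and $t$. Then $I(x)\subseteq I(y_{t-1},t-1)\ne[k]$, so $[k]=J(x)\subseteq J(y_t,t)$. By (F3), $(y_t,t)$ is a gate. ∎

The orthogonal matrix $W$ in the next proof is of the kind used for quantum graphs [11]. The separation step is standard semidefinite duality; see [12] for its use with the joint spectral radius.

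**Lemma IV.4 (A separating system).** *If no orbit is gated, then there is a tuple $\mathcal A$ of invertible matrices with $\rho_{\mathcal G}(\mathcal A)<1\le\rho_{\mathcal H}(\mathcal A)$.*

*Proof.* Write $D=\{\alpha_1,\dots,\alpha_d\}$. Choose filters $\Phi_1,\dots,\Phi_d$ of a common width $k$ successively, so that $\Phi_h$ blocks the image of $\alpha_h$ under the bridges $p_1q_1$ of $\Phi_1,\dots,\Phi_{h-1}$.

Concatenating the bridges $p_jq_j$ of these filters gives a closed walk $c_j$ for each $j\in[k]$. These walks have a common length $L$, and we take their time $\tau$ modulo $L$. A *junction* is a time at which one filter ends and the next begins. A *centre* is a time corresponding to time $0$ of a filter.

Let $\mathbb R^n=\bigoplus_{\tau\in\mathbb Z/L}\mathbb R^k$, with standard basis $v_{j,\tau}$. Let $W$ map block $\tau$ onto block $\tau+1$ by the matrix $W_\tau$, where $W_\tau=U$ if $\tau+1$ is a centre and $W_\tau=I_k$ otherwise. Let $Z_i$ project onto those $v_{j,\tau}$ for which $c_j$ reads $i$ between $\tau$ and $\tau+1$. Put
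$$A_i=W\big(Z_i+\delta(I_n-Z_i)\big).$$
These matrices are invertible for $\delta>0$.

*Step 1: $\rho_{\mathcal H}(\mathcal A)\ge1$.* If matrices $P_a\succ0$ are feasible for $\mathcal H$ at rate $r$, then
$$r^2\,v_{j,\tau}^\top P_{c_j(\tau)}v_{j,\tau}\ge(Wv_{j,\tau})^\top P_{c_j(\tau+1)}(Wv_{j,\tau}).$$
Sum over $j$ and $\tau$. At a centre all walks are at the same node, and $U$ is orthogonal. So, apart from the factor $r^2$, both sides sum to the same positive number. Hence $r\ge1$.

*Step 2: there is no dual obstruction for $\mathcal G$.* We claim that there are symmetric matrices $Y_s$ such that, for all $(s,s',i)\in E$,
$$Y_s-W^\top Y_{s'}W\ \text{ is positive definite on }\operatorname{ran}Z_i. \tag{6}$$
Suppose not. Separating a linear subspace from an open convex cone gives matrices $B_e\succeq0$, not all zero, with $B_e=Z_iB_eZ_i$ when $e$ has label $i$, and with
$$\sum_{e\text{ leaving }s}B_e=\sum_{e\text{ entering }s}WB_eW^\top\qquad\forall s\in S.$$
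Let $X_e^\tau$ be the range of the $\tau$-th diagonal block of $B_e$. These spaces are not all zero. The range of a sum of positive semidefinite matrices is the sum of their ranges, so
$$X_s^\tau:=\sum_{e\text{ leaving }s}X_e^\tau=\sum_{e\text{ entering }s}W_{\tau-1}X_e^{\tau-1}. \tag{7}$$

Restrict these spaces to one filter, and apply $U$ to those before its centre. Then (a) and (b) hold. For (c), let $X_s^\tau\neq0$ at a junction. Follow a coordinate of its support $|\zeta^-|$ steps backward and $|\zeta^+|$ steps forward. By (F1) no centre is reached, and the resulting paths are labeled like $\zeta^-$ and $\zeta^+$. So $s\in D$, and every filter carries a flow.

At a junction $\tau$, the set $\{s\mid v_1\in X_s^\tau\}$ is both $D_1'$ for the preceding filter and $D_1$ for the next one. Suppose that it contains $\alpha_h$ at the start of $\Phi_1$. By Lemma IV.3(2), it then contains the node blocked by $\Phi_h$ at the start of $\Phi_h$. This contradicts Lemma IV.3(3).

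Hence $D_1=\emptyset$ for $\Phi_1$. By Lemma IV.3(1)–(2), all spaces vanish at the start of $\Phi_1$, and by (7) they vanish at all times. This contradiction proves (6).

*Step 3: $\rho_{\mathcal G}(\mathcal A)<1$ for small $\delta$.* Put $P_s=I_n+\varepsilon Y_s$. For $\delta=0$ and $(s,s',i)\in E$,
$$P_s-A_i^\top P_{s'}A_i=(I_n-Z_i)+\varepsilon\big(Y_s-Z_iW^\top Y_{s'}WZ_i\big).$$
By (6), the block on $\operatorname{ran}Z_i$ is $\varepsilon$ times a fixed positive definite matrix. The block on $\ker Z_i$ is the identity plus $O(\varepsilon)$, and the off-diagonal blocks are $O(\varepsilon)$. By a Schur complement, the whole matrix is positive definite for small $\varepsilon>0$. Also $P_s\succ0$ for small $\varepsilon$. By continuity, there are $\delta>0$ and $r<1$ with $r^2P_s\succ A_i^\top P_{s'}A_i$ on all edges. ∎

*Proof of Theorem IV.1.* Lemma II.2 gives 1⇒2, and 2⇒3 is a specialization. Applying statement 3 to $r^{-1}\mathcal A$ gives statement 4. If $\mathcal H$ is cyclic, statement 1 holds by Lemma III.1. Otherwise, statement 4 yields a gated orbit by Lemma IV.4, and a gated orbit yields statement 1 by Lemma III.5. The size bounds follow from Lemmas III.1 and III.5. ∎

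**Corollary IV.5 (Polynomial-time comparison).** *Given a path-complete unambiguous graph $\mathcal G$ and any finite graph $\mathcal H$, one can decide $\mathcal G\le_{\rm q}\mathcal H$ in polynomial time.*

*Proof.* Treat each component of $\mathcal H$ separately. A search on pairs of nodes computes the windows. It also recognizes the cyclic components, which are those with infinite windows and need no test.

For any other component, put $C_a=\{(s,g(a,t))\mid s\in S,\ t\in\Omega_a\}$. Look for probability vectors $\lambda_a$ on $C_a$ and, for each edge $(a,b,i)$, nonnegative weights on the $i$-labeled edges of $\mathcal G^\bullet$ from $C_a$ to $C_b$, with marginals $\lambda_a$ and $\lambda_b$. This linear program can be written down in polynomial time.

If the relation holds, Theorem IV.1 and Lemma III.5 give a solution. Conversely, clearing denominators in a rational solution gives a simulation by $(\mathcal G^\bullet)^\oplus$. ∎

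### B. Refinement through the composition lift

The experiments in [1] show that the composition lift can improve a graph. We now determine when it does. Call $\mathcal H$ *strictly better* than $\mathcal G$ if $\mathcal G\le_{\rm q}\mathcal H$ and $\rho_{\mathcal H}(\mathcal A)<\rho_{\mathcal G}(\mathcal A)$ for some invertible tuple $\mathcal A$. A node is *branching* if it has at least two outgoing edges.

**Theorem IV.6 (Strict refinement).** *Let $\mathcal G$ be path-complete, unambiguous and strongly connected.*

1. *If every branching node has only one incoming label, then $\mathcal G^{\circ1}\le_{\rm q}\mathcal G$.*
2. *Otherwise, $\mathcal G^{\circ1}$ is strictly better than $\mathcal G$.*
3. *For all large $T$, $\mathcal G^{\circ(T+1)}$ is strictly better than $\mathcal G^{\circ T}$.*

*Proof.* A branching node exists, since $\mathcal G$ is not a cycle. Let $z^-,z^+$ and $D^0$ be the words and the set of Section III-A for the pair $(\mathcal G,\mathcal G_0)$.

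*Statement 1.* Given a solution for $\mathcal G^{\circ1}$, put $\tilde V_{s,j}=V_{(s,j)}\circ A_j^{-1}$. Then $\tilde V_{s,j}\ge\tilde V_{s',i}\circ A_i$ for all $(s,s',i)\in E$ and all $j$.

If $s$ is branching, with incoming label $j$, put $Q_s=\tilde V_{s,j}$. If $(s,s',i)$ is the only edge leaving $s$, put $Q_s=Q_{s'}\circ A_i$. By induction on the distance to a branching node, $Q_s$ is well defined and $\tilde V_{s,j}\ge Q_s$ for each incoming label $j$ of $s$. Hence the $Q_s$ satisfy (1).

*Statement 2.* Let $a$ be branching with two incoming labels, so that $\ell^-(a)=0$. Suppose that the refinement is not strict. By Theorem IV.1, the pair $(\mathcal G^{\circ1},\mathcal G)$ has a gated orbit. Below, regularity and $\zeta^\pm$ refer to this pair.

Bi-infinite paths $y$ of $\mathcal G$ with label $\sigma$ correspond bijectively to the equally labeled paths $t\mapsto(y_{t+1},\sigma_t)$ of $\mathcal G^{\circ1}$. Call $(s,t)$ a *late gate* of a node $b$ if it is a gate for the pair $(\mathcal G,\mathcal G)$ and $t>-\ell^-(b)$. If $((s,j),t)$ is a gate of $b$ for $(\mathcal G^{\circ1},\mathcal G)$, then $\sigma_t=j$ on all paths through $b$. So $t<\ell^+(b)$, and $(s,t+1)$ is a late gate.

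For equally labeled bi-infinite paths of $\mathcal G$, write $x\rightsquigarrow y$ if for every $\tau$ some $(y_{\tau+t},t)$ is a late gate of $x_\tau$. The gated orbit provides such a $y$ for each regular $x$.

This relation is transitive. Indeed, let $(s,t)$ be a gate of $b$. All paths through $b$ read the same letters within $t+\Omega_s$, so $t+\Omega_s\subseteq\Omega_b$. A late gate $(s',t')$ of $s$ therefore gives a late gate $(s',t+t')$ of $b$.

Let $\theta$ be a finite path containing $a$ and $\zeta^-\zeta^+$. For the pair $(\mathcal G,\mathcal G_0)$, strong connectivity gives, for each $\alpha\in D^0$, a bridge whose strand from $\alpha$ contains $\theta$. Concatenating $|D^0|$ such bridges, one for each strand in turn, gives a bridge all of whose strands contain $\theta$. Its periodic repetition labels finitely many paths of $\mathcal G$, all of which are regular and visit $a$. By finiteness and transitivity, one of them satisfies $x\rightsquigarrow x$.

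Shift time so that $x_0=a$. Then some $(x_t,t)$ with $t\ge1$ is a gate of $a$. Let $x'$ be a regular path that agrees with $x$ until time $0$ and then takes another edge. Follow $x$ until time $t$, and continue along a path labeled like $x'$ through this gate. The result has the label and the past of $x'$, but differs from $x'$. So two distinct strands meet, a contradiction.

*Statement 3.* The only component $\mathcal K_T$ of $\mathcal G^{\circ T}$ consists of the nodes $(s,u)$ such that $u$ labels a path into $s$. It is path-complete and unambiguous, and all cycles of $\mathcal G^{\circ(T+1)}$ lie in $\mathcal K_T^{\circ1}$.

Let $u'$ label a path from $D^0$ to a branching node $s$. By minimality of $D^0$, every word ending in $z^-u'$ labels a path into $s$. For $T\ge|z^-u'|$, take such a word $u$ of length $T$. In $\mathcal K_T$, the node $(s,u)$ is branching and has every incoming label. Apply statement 2 to $\mathcal K_T$. ∎

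The graphs $\mathcal G_0^{\circ T}$ are the dual De Bruijn graphs, and their bounds converge to the joint spectral radius [2]. One might therefore expect them to dominate any fixed graph for large $T$. The obstruction is a classical notion [9], [10]: a graph is *bi-closing* if two distinct, equally labeled bi-infinite paths are never at the same node at the same time.

**Theorem IV.7 (Domination by finite memory).** *Let $\mathcal G=(S,E)$ be path-complete, unambiguous and strongly connected. The following are equivalent:*

1. *$\mathcal G\le_{\rm q}\mathcal G_0^{\circ T}$ for some $T$;*
2. *$\mathcal G\le_{\rm q}\mathcal G_0^{\circ T}$ for $T=2|S|^2$;*
3. *$\mathcal G$ is bi-closing.*

*Proof.* In $\mathcal H=\mathcal G_0^{\circ T}$, every bi-infinite word labels exactly one path, whose node at each time lists the next $T$ letters. All windows equal $\{0,\dots,T\}$. Clearly 2⇒1.

*1⇒3.* Let $\mathcal O$ be gated. Inserting a closed walk of $\mathcal G$ into an $\mathcal O$-strand gives an $\mathcal O$-strand of another regular path. So every finite path of $\mathcal G$ is part of an $\mathcal O$-strand. In particular, every path with label $u\in\Sigma^T$ meets a gate of the node $u$. Consequently, if $u$ can be read from $s$, then so can every infinite continuation of $u$. The symmetric statement holds for words read into $s$.

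Suppose that $\mathcal G$ is not bi-closing. By symmetry, we may take equally labeled paths $y,y'$ with $y_0=y_0'$ and $y_1\ne y_1'$. Both $y_1$ and $y_1'$ can read $\sigma_1\cdots\sigma_T$, followed by the label of $\zeta^-\zeta^+$ repeated forever. By strong connectivity, some left-infinite path into $y_0$ also has this periodic label in its far past. We obtain two distinct strands of a regular path that meet at time $0$, a contradiction.

*3⇒2.* Put $h=|S|^2$. Two equally labeled paths of length $h$ from the same node have the same first edge. Otherwise, since a pair of nodes repeats along them, they could be prolonged forever with equal labels and given a common past.

Form a graph on the pairs $(s,u)$, where $u\in\Sigma^h$ can be read from $s$. Join its nodes $(s,iu')$ and $(s',u'j)$ by an edge labeled $j$ whenever $(s,s',i)\in E$. By the previous paragraph, this graph is deterministic. It is strongly connected and path-complete, because $\mathcal G$ is. Its adjacency matrix is thus irreducible, with row sums at most $m$ and spectral radius at least $m$. By Perron–Frobenius, all row sums equal $m$.

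Hence, if $s$ can read a word of length $h$, it can read all infinite continuations of that word. The same holds backward. For $T=2h$, it follows that $(y_h,h)$ is a gate on every strand $y$. So every orbit is gated, and Theorem IV.1 applies. ∎

**Example IV.8 (Two nodes that no finite memory matches).** The graph $\mathcal G_\psi$ of [1] has edges $(a,a,1)$, $(a,b,1)$, $(a,b,2)$ and $(b,a,2)$. It is co-deterministic. It is not bi-closing, since two paths from $a$ read $1222\cdots$. So no $\mathcal G_0^{\circ T}$ dominates it.

Here a single system works for all $T$. On $\mathbb C^2\cong\mathbb R^4$, take
$$A_1=\frac23\begin{pmatrix}1&1\\ \mathrm i&\mathrm i\end{pmatrix}+\delta I,\qquad A_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad V(x)=|x_1+x_2|^2+\tfrac18\|x\|^2 .$$
For $\delta=0$ and $x\neq0$, we have $V(A_1x)=V(A_2A_1x)=|x_1+x_2|^2<V(x)$. Also, $\operatorname{diag}(1,-\mathrm i)A_1$ has spectral radius $4/3$. Fix $\delta>0$ so small that the strict inequalities persist and this spectral radius is at least $5/4$. Both matrices are then invertible. The functions $V_a=V$ and $V_b=V\circ A_2$ are feasible and $A_2^2=I$, so
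$$\rho_{\mathcal G_\psi}(\mathcal A)=\rho(\mathcal A)=1 .$$

Now let $\mathcal G_0^{\circ T}$ be feasible at rate $r$, with the form $Q$ at the node $2\cdots2$. Closed walks at this node give $Q\circ A_2\le r^2Q$ and $Q\circ(A_1A_2^{T})\le r^{2T+2}Q$, where $A_2^T$ is the $T$-th power. The form $\bar Q=Q+Q\circ A_2$ is $A_2$-invariant, and $(1+r^{-2})Q\le\bar Q\le(1+r^2)Q$. Hence $\bar Q\circ A_1\le r^{2T+4}\bar Q$.

Averaging $\bar Q$ over the maps $x\mapsto e^{\mathrm i\phi}x$ preserves this inequality and gives a diagonal Hermitian form. For that form, $\operatorname{diag}(1,-\mathrm i)$ is an isometry, so $r^{T+2}\ge5/4$. Therefore
$$\rho_{\mathcal G_0^{\circ T}}(\mathcal A)\ge(5/4)^{1/(T+2)}\qquad\text{for all }T\ge0.$$
Four inequalities are exact for this system, while the $2^{T+1}$ inequalities of $\mathcal G_0^{\circ T}$ leave an error of order at least $1/T$. ∘

## V. Conclusion and future work

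When $\mathcal G$ is path-complete and unambiguous, every quadratic relation $\mathcal G\le_{\rm q}\mathcal H$ comes, on each component of $\mathcal H$, from sums of Lyapunov functions composed with the dynamics and their inverses (Theorem IV.1). This gives a polynomial-time comparison (Corollary IV.5) and, for strongly connected $\mathcal G$, exact criteria for strict refinement and for domination by finite memory (Theorems IV.6 and IV.7).

Unambiguity enters through Lemma III.2, and we make no claim of necessity for ambiguous $\mathcal G$. Our separating systems can also have large dimension. It remains to determine how small they can be, and what the preorder becomes when the dimension is fixed.
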